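# Simultaneous Optimization for Concave Costs at Almost No Loss: Single Sink Aggregation with a Preferred Cost Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study trees that carry information from $k$ unit sources to a sink in an undirected network, where a link used by $j$ sources costs $f(j)$ per unit length and $f$ is concave and non-decreasing with $f(0)=0$. Goel and Estrin showed that one tree can be within a factor $1+\log k$ of optimal for all such $f$ at once, and Goel and Post reduced the factor to a constant. Both guarantees charge the full factor even to the function the designer cares about most.

We show that this is unnecessary. Given any tree $T_0$, any such function $f_0$ and any $\varepsilon\in(0,1]$, we find in expected polynomial time a tree that costs at most $1+\varepsilon$ times as much as $T_0$ under $f_0$ and is within $O(\varepsilon^{-7})$ of optimal for *all* $f$. A factor $\Omega(\varepsilon^{-2})$ is unavoidable.

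We also show that there exists a random tree that is always a simultaneous $O(1)$-approximation and whose expected cost is at most $4$ times the optimum for each $f$. This result is not a polynomial-time one. The constant $4$ cannot be replaced by anything below $3.591\ldots$, and the same lower bound holds for simultaneous approximation.

## 1 Introduction

Consider a network of sensors that report to one sink and may compress their data wherever their routes meet. The best routing tree depends on how well the data compresses, which is rarely known exactly. The same question arises in buy-at-bulk design when future discounts are uncertain. Goel and Estrin [4] proposed building one tree that is good for every concave cost function.

A designer usually has some information, though: an estimate $f_0$ of the cost function, and perhaps a tree already tuned to it. It would be unattractive to pay a large factor under $f_0$ as insurance against the estimate being wrong. Our main result is that the insurance can be bought for an arbitrarily small fraction of the cost.

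**Problem Definition:**

We are given a connected undirected graph $G$ with edge lengths $c(e)\ge0$, a sink, and $k\ge2$ sources, not all at distance zero from the sink. A *tree* is a subtree of $G$ containing the sink and the sources. The *load* $y_e$ of an edge is the number of sources whose path to the sink uses it.

Let $\mathcal F$ be the class of non-zero, concave, non-decreasing functions with $f(0)=0$. Put $C_T(f)=\sum_e c(e)f(y_e)$ and $C^*(f)=\min_T C_T(f)$. A tree is *$\rho$-simultaneous* if $C_T(f)\le\rho\,C^*(f)$ for all $f\in\mathcal F$. Three problems are posed in [4]:

- **Det:** find a $\rho$-simultaneous tree with $\rho$ small.
- **R1:** find a random tree with $\max_f \mathbf E[C_T(f)]/C^*(f)$ small.
- **R2:** find a random tree with $\mathbf E[\max_f C_T(f)/C^*(f)]$ small.

The *atomic* functions are $A_M(x)=\min\{x,M\}$ for real $M>0$. On $\{0,\dots,k\}$, each $f\in\mathcal F$ agrees with a combination $\sum_{M=1}^k\alpha_MA_M$ with $\alpha_M\ge0$, and $\sum_M\alpha_MC^*(A_M)\le C^*(f)$. It therefore suffices to approximate $A_1,\dots,A_k$. From now on, all cost functions are finite non-negative combinations of atomic functions.

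**Related Work:**

The main theorem of [4] gives $1+\log k$ for **R2**, and hence for **R1**. Goel and Post obtained a constant for **R1** [5], and then for **R2** and **Det** [6]. They show that a $16.95$-simultaneous tree exists, and that a $47.07$-simultaneous tree can be found in randomized polynomial time. These are the best published bounds we know for any of the three problems. They ask for lower bounds, and about the gap between optimizing for one function and for all.

Khuller, Raghavachari and Young [10] balance total length against distance to the sink, and either quantity can be kept within $1+\varepsilon$. Their result covers only the two extreme functions. As noted in [5], a tree can be optimal for both of these and poor for functions in between.

We use several known ideas.

- Consolidating demand at random while preserving its expectation appears in [7, 4]. Our resampling step is a form of the redistribution lemma of Gupta, Kumar and Roughgarden [8], and its cost bound resembles estimates for cost-distance trees [2].
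- Geometrically spaced layers are used in [6]. Two-sided doubling sequences are also familiar in interpolation theory [1].
- The duality argument for **R1** is from [5].
- Randomly shifted geometric scales, and the constant $3.591\ldots$, occur in the work of Goemans and Kleinberg on minimum latency [3].

**Our Results:**

Given $T_0$, $f_0$ and $\varepsilon\in(0,1]$, the algorithm of section 2 returns a tree $T$ with
$$C_T(f_0)\le(1+\varepsilon)\,C_{T_0}(f_0)\qquad\text{and}\qquad \max_{f\in\mathcal F}\frac{C_T(f)}{C^*(f)}=O(\varepsilon^{-7}).$$
It runs in expected polynomial time (theorem 3.7). Thus any algorithm for a known cost function, exact or approximate, can be given a constant simultaneous guarantee at a loss of $1+\varepsilon$. The second bound cannot be improved below $\Omega(\varepsilon^{-2})$ (theorem 4.1).

We then show that there is a distribution over $O(1)$-simultaneous trees that achieves $4$ for **R1** (theorem 3.10). This is an existence result, to be compared with the $16.95$ of [6]. It is within 12% of the best possible, since none of the three problems admits a guarantee below $3.591\ldots$ (theorem 4.2).

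The hidden constants in our simultaneous bounds are large. We do not lower the best constant for **Det** or **R2** taken alone.

## 2 The Resample-and-Repair Algorithm

The *profile* of a tree $T$ is the function $P(M)=C_T(A_M)$. It is concave and piecewise linear, proportional to $M$ on $(0,1]$, and constant on $[k,\infty)$. In particular, $P(M)$ is non-decreasing and $P(M)/M$ is non-increasing.

For each $M=1,\dots,k$, compute a tree that is $4.55$-approximate for $A_M$, using the single sink rent-or-buy algorithm of Swamy and Kumar [11]. These trees and $T_0$ are the *reference trees*. Let $g$ be the minimum of their profiles; it has all the properties just listed. Replace $T_0$ by the reference tree that is cheapest for $f_0$.

Define *levels* $1=m_0<\dots<m_J=k$ as follows. The level $m_{j+1}$ is the least $M$ with
$$g(M)\ge2g(m_j)\quad\text{and}\quad g(M)/M\le g(m_j)/(2m_j),$$
or $k$ if there is no such $M<k$. Then $J\le1+\log_2k$. Let $j(M)$ be the largest $j$ with $m_j\le M$, and put $j(M)=0$ for $M<1$.

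We need four operations.

1. *The Resampling Step* $(T;x\to x')$. Each source $v$ holds a supply $\nu(v)$ that is either zero or at least $x$. Lay out consecutive half-open intervals of lengths $\nu(v)$, in depth-first order of $T$. Draw $U$ uniformly from $[0,x')$. The new supply $\nu'(v)$ is $x'$ times the number of points of $U+x'\mathbb Z$ in the interval of $v$. If $x'=\infty$, put $\nu'=0$. Send along $T$ the unique flow with net outflow $\nu-\nu'$ at each vertex other than the sink.

2. *The Chain.* Start with unit supplies and perform steps $0\to x_1\to\dots\to\infty$, possibly on different trees. The trees and thresholds are fixed before any resampling. The flows add up to a flow that takes one unit from each source to the sink. Convert it to a tree by lemma 3.1.

3. *The Bridge from $x$ to $x'>x$.* Go from $x$ to $x'$ in steps, stopping at every level in between. In each step use a reference tree whose profile is at most $2g$ between the two thresholds. Such a tree exists by lemma 3.3.

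4. *The Gradual Exit after $z$.* This takes a tree with profile $P$ and a parameter $\eta\le1/2$ with $\max P\ge\eta^{-3}P(z)$. Draw $U$ uniformly from $[0,1]$, and return the least $x\ge z$ with
$$P(x)=P(z)\max\{1,(U/\eta)^3\}.$$

Assume $\varepsilon\le1/2$. Write $f_0=\sum_{M=1}^k\alpha^0_MA_M$, and define
$$\lambda_i=\sum_{M:\,j(M)=i}\alpha_M^0\,g(M),\qquad \pi_j=\varepsilon^6\sum_i\lambda_i2^{-|i-j|/56},\qquad \hat f=f_0+\sum_j\frac{\pi_j}{g(m_j)}A_{m_j}.$$
The algorithm tries to make $C_T(\hat f)$ small. It has two phases and uses absolute constants $K_1,K_2,\kappa$ that are fixed in the analysis.

**Phase 1.** Let $P$ be the profile of $T_0$, and put $\eta=\varepsilon$. A *peak* is a maximal open interval on which $P>g/\eta$ and which contains a point $b$ with $P(b)\ge\eta^{-5}g(b)$. Let the peaks be $(z_i,z_i')$ for $i=1,\dots,n$, from left to right, with such points $b_i$.

Let $x_i$ be a gradual exit after $z_i$, and put $z_0'=0$ and $x_{n+1}=\infty$. Run the chain that alternates the steps $(T_0;z_i'\to x_{i+1})$ with the bridges from $x_i$ to $z_i'$. If $z_1=0$, put $x_1=0$ and omit the first step. If $z_n'=\infty$, omit the last step. Repeat with fresh randomness until the resulting tree $T$ has
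$$C_T(\hat f)\le(1+2K_1\varepsilon)\,C_{T_0}(f_0).$$

**Phase 2.** Put $\eta=\kappa\varepsilon^7$. Let $P$ be the profile of the current tree $T$, and let $m=m_j$ be the level maximizing $r=P(m)/g(m)$. If $r\le K_2\varepsilon^{-7}$, output $T$. Otherwise choose $z<m<z'$ with
$$P(z)=\eta^4P(m),\qquad P(z')/z'=\eta P(m)/m,$$
and let $x$ be a gradual exit after $z$.

The *repair* is the chain consisting of $(T;0\to x)$, the bridge from $x$ to $z'$, and $(T;z'\to\infty)$. Replace $T$ by the result if this lowers the $\hat f$-cost by at least $\pi_jr/4$. In either case, repeat phase 2.

## 3 Analysis

Section 3.1 bounds the cost of each operation. Section 3.2 proves the main theorem, and section 3.3 applies it to **R1**.

### 3.1 Preliminaries

The $f$-cost of a flow $\phi$ is $\sum_ec(e)f(|\phi_e|)$. It is subadditive in $\phi$.

**Lemma 3.1** *A flow taking one unit from each source to the sink can be converted in polynomial time to a random tree whose expected $f$-cost is no larger, for every $f$.*

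**Proof:** Suppose the support contains a cycle, and add $t$ units of circulation around it. On the largest interval of $t$ over which no flow changes sign, the cost is concave in $t$. If this interval is bounded, move to one of its ends at random, with $\mathbf E[t]=0$. Otherwise move to its finite end, which reduces the flow on every edge of the cycle. In both cases an edge leaves the support. When no cycle remains, the support is a tree. ■

Hence the expected cost of a chain is at most the sum of the expected costs of its steps.

Let $Q$ be a profile or $g$. For an interval $I=[a,b]\subseteq[0,\infty]$, define
$$Q\langle I\rangle(M)=Q\langle a,b\rangle(M)=\sup_{z\in I\cap(0,\infty)}Q(z)\min\{1,M/z\},$$
and write $Q\langle z\rangle$ for $Q\langle z,z\rangle$. This function equals $MQ(a)/a$ to the left of $I$, equals $Q(M)$ on $I$, and equals $Q(b)$ to the right of $I$. It never exceeds $Q(M)$.

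Consider intervals $I_1,I_2,\dots$ with disjoint interiors, ordered from left to right. Call them *$Q$-separated* if, after deleting $O(1)$ of them, the following holds from each interval to the next: $Q$ at the right end at least doubles, and $Q(z)/z$ at the left end at least halves. Summing a geometric series on each side of $M$ then gives
$$\sum_iQ\langle I_i\rangle(M)=O\Big(\max_iQ\langle I_i\rangle(M)\Big).\tag{1}$$

**Lemma 3.2** *Let $s(x)=f(x)/x$, with values at $0$ and $\infty$ defined by limits. In a chain, the step $(T;x\to x')$ has expected $f$-cost at most*
$$\sum_{e\in T}c(e)\min\{y_e(s(x)+s(x')),\ f(x'/2)\}.\tag{2}$$
*If $x\le x'$ and $T$ has profile $P$, the expected $A_M$-cost is at most $2P\langle x,x'\rangle(M)$. For $M\le x'$ it is also at most $(1+M/x')P(M)$.*

**Proof:** Let $Y$ and $Y'$ be the total supply below $e$ before and after the step. The flow on $e$ is $|Y-Y'|$. Steps with a finite target preserve expected supplies, so $\mathbf E[Y]=y_e$, and $\mathbf E[Y']=y_e$ if $x'<\infty$. Each of $Y,Y'$ is zero or at least its threshold, so
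$$f(|Y-Y'|)\le f(Y)+f(Y')\le s(x)Y+s(x')Y'.$$
This gives the first term of the minimum.

The sources below $e$ are consecutive in the layout. So $Y'$ is the unbiased rounding of $Y$ to an adjacent multiple of $x'$, and $\mathbf E|Y-Y'|\le x'/2$. Jensen's inequality gives the second term, which is trivial when $x'=\infty$.

For $f=A_M$ and $x\le x'$, the minimum in (2) is at most:

- $(1+M/x')\min\{y_e,M\}$ if $M\le x'$;
- $2\min\{y_e,x'\}$ if $M\ge x'$;
- $(2M/x)\min\{y_e,x\}$ if $M\le x$.

Summing over the edges finishes the proof. ■

**Lemma 3.3**

*(a) On each of $(0,1]$, $[m_j,m_{j+1}]$ and $[k,\infty)$, some reference tree has profile at most $2g$.*

*(b) If a profile satisfies $P\le rg$ at all levels, then $P\le2rg$ everywhere.*

*(c) For all $u,M>0$, we have $g\langle u\rangle(M)\le4\cdot2^{-|j(u)-j(M)|}g(M)$.*

*(d) The bridge from $x$ to $x'$ has expected $A_M$-cost $O(g\langle x,x'\rangle(M))$.*

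**Proof:** By the choice of $m_{j+1}$, either $g(M)$ or $g(M)/M$ varies by a factor of at most 2 on $[m_j,m_{j+1}]$. In the first case, for every profile $P$, the ratio $P/g$ on this interval is at most twice its value at $m_{j+1}$. In the second case it is at most twice its value at $m_j$. The ratio is constant on $(0,1]$ and on $[k,\infty)$. This proves (a) and (b).

Between $u$ and $M$ there are at least $|j(u)-j(M)|-2$ complete level intervals across which $g$ doubles and $g(z)/z$ halves. This proves (c).

By lemma 3.2, a bridge step over an interval $I$ costs at most $4g\langle I\rangle(M)$. These intervals are $g$-separated, so (1) proves (d). ■

Leaving a tree at a fixed threshold can double the cost near that threshold. The next lemma shows that a gradual exit avoids this. Outcomes that leave early save enough to pay for those that leave near $M$.

**Lemma 3.4** *Let $x_0\le z$, and let $x$ be a gradual exit after $z$. The step $(T;x_0\to x)$ has expected $A_M$-cost at most $P(M)+2\eta P\langle z\rangle(M)$.*

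**Proof:** Put $\xi_0=(U/\eta)^3$ and $\xi=\max\{1,\xi_0\}=P(x)/P(z)$. We bound the excess of the cost over $P(M)$ using lemma 3.2.

Suppose $M\le z$. By concavity $z/x\le1/\xi$, so the excess is at most $P(M)M/x\le P\langle z\rangle(M)/\xi$. Also
$$\mathbf E[1/\xi]=\eta+\int_\eta^1(\eta/t)^3dt\le3\eta/2.$$

Suppose $M>z$, and put $u=P(M)/P(z)\ge1$. If $M\le x$, the excess is at most $P(M)M/x\le P(M)u/\xi$. If $M>x$, it is at most $2P(x)-P(M)$. In both cases it is at most $P(M)\,h(\xi/u)$, where
$$h(v)=2v-1\ \ (v\le1),\qquad h(v)=1/v\ \ (v\ge1).$$
We have $\int_0^qh(t^3)\,dt\le0$ for every $q>0$. Indeed, the integral equals $q^4/2-q$ for $q\le1$ and $-1/(2q^2)$ for $q\ge1$. Hence $\mathbf E[h(\xi_0/u)]\le0$.

Replacing $\xi_0$ by $\xi$ matters with probability $\eta$, and then raises $h$ by at most $2/u$. So the expected excess is at most $2\eta P(M)/u=2\eta P(z)$. ■

### 3.2 Repairs and simultaneous optimization

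Phase 1 controls every scale in expectation.

**Lemma 3.5** *One run of the phase 1 chain gives a tree $T$ such that, for every $M$,*
$$\mathbf E[C_T(A_M)]\le(1+O(\varepsilon))\,C_{T_0}(A_M)\qquad\text{and}\qquad\mathbf E[C_T(A_M)]=O(\varepsilon^{-5})\,g(M).$$
*Consequently $\mathbf E[C_T(\hat f)]\le(1+K_1\varepsilon)C_{T_0}(f_0)$ for an absolute constant $K_1$.*

**Proof:** At every end of a peak other than $0$ or $\infty$, we have $P=g/\eta$. For such ends, the monotonicity of $g(z)$ and $g(z)/z$ gives
$$P(z_i)\le\eta^4P(b_i),\qquad P(z_i')/z_i'\le\eta^4P(b_i)/b_i.\tag{3}$$
So the exits are well defined, with $P(x_i)\le\eta P(b_i)$ and $x_i<b_i$. It also follows that the intervals $I_i=[z_i',x_{i+1}]$ are $P$-separated and that the peaks are $g$-separated. From one peak to the next, $P(b_i)$ at least doubles and $P(b_i)/b_i$ at least halves.

On a peak we have $g\le\eta P$. By lemma 3.3(d) and (1), the bridges together cost $O(\min\{g(M),\eta P(M)\})$.

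For the first claim, let $b_i\le M\le b_{i+1}$, where $b_0=0$ and $b_{n+1}=\infty$.

- The step over $I_i$ costs at most $(1+2\eta)P(M)$. This is lemma 3.4, or lemma 3.2 if $i=n$.
- A step over $I_l$ with $l<i$ costs at most $2P(x_{l+1})\le2\eta P(b_{l+1})$.
- A step over $I_l$ with $l>i$ costs at most $2MP(z_l')/z_l'\le2\eta MP(b_l)/b_l$.

Each of the last two groups sums to at most $4\eta P(M)$. This proves the first claim.

For the second claim, note that $P\le\eta^{-5}g$ on each $I_i$. Outside the peaks this holds by definition, and on $[z_{i+1},x_{i+1}]$ we have $P\le\eta^{-3}P(z_{i+1})=\eta^{-4}g(z_{i+1})$. By lemma 3.2 and (1), the steps on $T_0$ cost $O(\eta^{-5})g(M)$ in total.

Finally, the terms added to $f_0$ in $\hat f$ have expected cost
$$O(\varepsilon^{-5})\sum_j\pi_j=O(\varepsilon)\sum_i\lambda_i,$$
and $\sum_i\lambda_i\le C_{T_0}(f_0)$ because $g\le P$. ■

Bounds in expectation do not yet give one tree that is good at every scale. Phase 2 supplies this.

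**Lemma 3.6** *There are absolute constants $\kappa\in(0,1]$ and $K_2\ge1$ such that, whenever $r>K_2\varepsilon^{-7}$, the repair lowers the $\hat f$-cost by at least $\pi_jr/2$ in expectation.*

**Proof:** We have $P(x)\le\eta P(m)$, so $x<m$. Lemmas 3.2 and 3.4 give the following bounds on the expected $A_M$-cost of the two steps on $T$.

| | $M\le m$ | $M\ge m$ |
|---|---|---|
| $(T;0\to x)$ | $P(M)+2\eta P\langle z\rangle(M)$ | $2\eta P\langle m\rangle(M)$ |
| $(T;z'\to\infty)$ | $2\eta P\langle m\rangle(M)$ | $P(M)$ |

Add the bridge and use $P\le2rg$ from lemma 3.3(b). The repaired tree has expected $A_M$-cost at most
$$P(M)+O(\eta r+1)\,g\langle z,z'\rangle(M).\tag{4}$$
At $M=m$ both columns apply, so there the term $P(M)$ can be dropped.

We next show that the error term in (4) is concentrated near level $j$. For $u\in[z,z']$,
$$g\langle u\rangle(m)\ge\frac{P\langle u\rangle(m)}{2r}\ge\frac{\eta^4P(m)}{2r}=\frac{\eta^4g(m)}2.$$
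Lemma 3.3(c) therefore gives $2^{|j(u)-j|}\le8\eta^{-4}$. Apply lemma 3.3(c) again, and use $\min\{1,a\}\le a^{1/28}$:
$$\frac{g\langle z,z'\rangle(M)}{g(M)}\le\min\{1,\,32\eta^{-4}2^{-|j(M)-j|}\}\le2\eta^{-1/7}2^{-|j(M)-j|/28}.$$
Write $\hat f=\sum_M\hat\alpha_MA_M$. Since $\pi_i\le2^{|i-j|/56}\pi_j$,
$$\sum_M\hat\alpha_M\,g\langle z,z'\rangle(M)\le2\eta^{-1/7}\sum_i(\lambda_i+\pi_i)2^{-|i-j|/28}=O(\eta^{-1/7}\varepsilon^{-6}\pi_j).$$

Dropping $P(m)$ from (4) saves $\hat\alpha_mP(m)\ge\pi_jr$. With $\eta=\kappa\varepsilon^7$, the expected change in cost is thus at most
$$\pi_j\left(-r+K\kappa^{6/7}r+K\kappa^{-1/7}\varepsilon^{-7}\right)$$
for an absolute constant $K\ge1$. Choose $\kappa$ with $K\kappa^{6/7}=1/4$, and put $K_2=4K\kappa^{-1/7}$. ■

In the running time below, real arithmetic and uniform sampling take unit time.

**Theorem 3.7** *Given a tree $T_0$, a function $f_0\in\mathcal F$ and $\varepsilon\in(0,1]$, one can find an $O(\varepsilon^{-7})$-simultaneous tree $T$ with $C_T(f_0)\le(1+\varepsilon)C_{T_0}(f_0)$. Both guarantees always hold, and the expected running time is polynomial in the size of $G$ and $1/\varepsilon$.*

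**Proof:** Phase 2 never increases the $\hat f$-cost, so the output has
$$C_T(f_0)\le C_T(\hat f)\le(1+2K_1\varepsilon)C_{T_0}(f_0).$$
By the stopping rule and lemma 3.3(b), its profile is at most $2K_2\varepsilon^{-7}g$. Moreover $g(M)\le4.55\,C^*(A_M)$ for $M=1,\dots,k$. Rescaling $\varepsilon$ by a constant gives both guarantees.

By lemma 3.5 and Markov's inequality, each run in phase 1 succeeds with probability $\Omega(\varepsilon)$.

For phase 2, let $L=\sum_i\lambda_i$. The reference tree that is best for $A_k$ has profile at most $g(k)\le kg(M)$ for $M\ge1$. Hence $C_{T_0}(f_0)\le kL$, and the $\hat f$-cost is $O(kL)$ throughout the phase. Also $\pi_j\ge\varepsilon^6L/(2k)$. So at most $O(k^2\varepsilon^{-6})$ repairs are accepted. A repair cannot save more than $O(kL)$, so by lemma 3.6 each is accepted with probability $\Omega(\varepsilon^6/k^2)$. ■

### 3.3 Resampling and problem R1

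We now design a chain for a known function $f$. For a line $f(x)=\sigma+\delta x$, the two quantities in (2) satisfy
$$\Big(\frac{f(x/2)}\sigma-1\Big)\Big(\frac{s(x)}\delta-1\Big)=\frac12.$$
We fix one schedule for moving along this hyperbola, and splice together a shifted copy of it for each linear piece of $f$.

Put $H(v)=1+1/(2v-2)$ for $v>1$, and $H(v)=\infty$ otherwise. Define
$$\Phi(\theta)=\tfrac32e^{3\theta/4},\quad\Psi=H(\Phi)\qquad(\theta\le0),$$
$$\Psi(\theta)=2e^{-9\theta/8},\quad\Phi=H(\Psi)\qquad(\theta\ge0).$$
The function $\Phi$ is non-decreasing and $\Psi$ is non-increasing. Both are finite exactly on
$$(\theta_-,\theta_+)=\left(-\tfrac43\ln\tfrac32,\ \tfrac89\ln2\right).$$
On this interval they trace the whole branch $(\Phi-1)(\Psi-1)=1/2$, $\Phi>1$.

Appendix A verifies that each function is log-convex where it is finite. It also gives a number $\theta^*$ with $\theta_-<\theta^*-1<\theta^*<\theta_+$ and
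$$\int_{-\infty}^{\theta^*}\Phi(\theta)\,d\theta<3.94,\qquad\int_{\theta^*}^\infty\big(\Psi(\theta-1)+\Psi(\theta)\big)\,d\theta<3.94.\tag{5}$$

**Lemma 3.8** *Let $0<\sigma_1<\dots<\sigma_n$ and $\delta_1>\dots>\delta_n>0$. There are shifts $a_1<\dots<a_n$ such that, for each $\tau$, a single index attains both minima*
$$F(\tau)=\min_i\sigma_i\Phi(\tau-a_i),\qquad S(\tau)=\min_i\delta_i\Psi(\tau-a_i).$$

**Proof:** We use induction on $n$, the case $n=1$ being trivial. Let $F,S$ be the minima over the first $n-1$ indices. They are finite and continuous on $(a_1+\theta_-,a_{n-1}+\theta_+)$. On this interval $S>\delta_{n-1}$, because the common minimizer $i$ has $\tau-a_i\in(\theta_-,\theta_+)$.

The product $(F/\sigma_n-1)(S/\delta_n-1)$ is negative near the left end of the interval and tends to infinity at the right end. So it equals $1/2$ at some point $p$, and we can choose $a_n$ with
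$$\sigma_n\Phi(p-a_n)=F(p),\qquad\delta_n\Psi(p-a_n)=S(p).$$
For $i<n$ we have $\sigma_n>\sigma_i$, so the first equation forces $a_n>a_i$.

By log-convexity, the ratios $\Phi(\tau-a_n)/\Phi(\tau-a_i)$ and $\Psi(\tau-a_n)/\Psi(\tau-a_i)$ are non-increasing in $\tau$ wherever their terms are finite. Hence for $\tau\ge p$, index $n$ is at least as good as every earlier index in both minima. For $\tau\le p$, it is no better in either minimum than the earlier index that was optimal at $p$. In these comparisons an infinite value can occur only on the side claimed to be larger. So index $n$ serves for $\tau\ge p$, and the old minimizers serve for $\tau\le p$. ■

**Lemma 3.9** *For every $f=\sum_{M=1}^k\alpha_MA_M\in\mathcal F$ with $\alpha_M\ge0$, some tree has $C_T(f)\le3.95\sum_M\alpha_MC^*(A_M)$.*

**Proof:** Take the lines that form the pieces of $f$, and raise each intercept and slope slightly. This gives lines $\sigma_i+\delta_ix\ge f(x)$, ordered as in lemma 3.8, whose minimum is at most $1.001f$ on $[1,k]$.

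Let $I=(a_1+\theta_-,a_n+\theta_+)$. For $\tau\in I$ with common minimizer $i$, put
$$X(\tau)=\frac{2\sigma_i}{\delta_i}\big(\Phi(\tau-a_i)-1\big).$$
Then $f(X(\tau)/2)\le F(\tau)$ and $s(X(\tau))\le S(\tau)$.

Draw $U$ uniformly from $[0,1)$. Let $\tau_1<\dots<\tau_q$ be the points of $U+\mathbb Z$ in $I$, and let $\tau_{q+1}=\tau_q+1$. Use the thresholds $x_0=0$, $x_l=X(\tau_l)$ for $1\le l\le q$, and $x_{q+1}=\infty$. (Bound (2) does not require them to increase.) The function
$$f_l(y)=\min\{y(s(x_{l-1})+s(x_l)),\ f(x_l/2)\}$$
is a multiple of an atomic function. Perform step $l$ on a tree that is optimal for $f_l$. Given $U$, the chain has expected cost at most $\sum_lC^*(f_l)$.

The function $M\mapsto C^*(A_M)$ is a minimum of finitely many profiles. It is therefore a finite sum $\sum_y\beta_y\min\{M,y\}$ with $\beta_y\ge0$ and $y\in[1,k]$. Hence
$$C^*(f_l)=\sum_y\beta_yf_l(y),\qquad\sum_M\alpha_MC^*(A_M)=\sum_y\beta_yf(y).$$
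It remains to show that $\mathbf E\sum_lf_l(y)\le3.95f(y)$ for each $y\in[1,k]$.

Choose $i$ with $\sigma_i+\delta_iy\le1.001f(y)$. Both $a_i+\theta^*$ and $a_i+\theta^*-1$ lie in $I$.

- If $\tau_l\le a_i+\theta^*$, then $l\le q$ and $f_l(y)\le\sigma_i\Phi(\tau_l-a_i)$.
- Otherwise $l\ge2$ and $f_l(y)\le y\delta_i\big(\Psi(\tau_l-a_i-1)+\Psi(\tau_l-a_i)\big)$.

Averaging over $U$ and using (5) bounds the sum by $3.94(\sigma_i+\delta_iy)\le3.95f(y)$. ■

**Theorem 3.10** *There is an absolute constant $\rho_0$ such that every instance has a distribution over $\rho_0$-simultaneous trees with $\mathbf E[C_T(f)]\le4\,C^*(f)$ for all $f\in\mathcal F$.*

**Proof:** Let $\rho_0$ be the guarantee of theorem 3.7 for $\varepsilon=0.01$. Consider the finite game in which one player picks a $\rho_0$-simultaneous tree $T$, the other picks $M\in\{1,\dots,k\}$, and the first pays $C_T(A_M)/C^*(A_M)$.

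Against a mixed strategy $(p_M)$, take $f=\sum_Mp_MA_M/C^*(A_M)$. Apply lemma 3.9, and then theorem 3.7 with $f_0=f$. The resulting tree pays at most $1.01\cdot3.95<4$. The minimax theorem gives the required distribution. ■

## 4 Lower Bounds

We first show that the polynomial dependence on $1/\varepsilon$ in theorem 3.7 is necessary.

**Theorem 4.1** *For each $\varepsilon\in(0,1/10]$ there are an instance and a function $f_0$ such that no tree with $C_T(f_0)\le(1+\varepsilon)C^*(f_0)$ is $\rho$-simultaneous for any $\rho<1/(800\varepsilon^2)$.*

**Proof:** Put $\varphi=10\varepsilon$ and $\Lambda=1/\varphi$. The graph is built as follows.

- There are $B=\lceil20/\varphi^2\rceil$ hubs, each joined to the sink by an edge of length $\Lambda$.
- Each hub has $N$ *spokes*. A spoke is a path of length 1, divided into equal edges of length at most $\varphi/2$, with a source at each interior vertex.
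- The far end of a spoke is its *tip*. Each tip has $w$ sources attached by edges of length zero.
- A vertex $o$ is joined to every tip by an edge of length $\varphi$, and to the sink by an edge of length $\Lambda+1$.

Put $n=BN$ and $W=nw$. We take $N$ large, and then $w$ large. Let
$$f_0=\frac{A_1}n+\frac{A_k}{W(\Lambda+1)}.$$
The tree that avoids $o$ shows that $C^*(f_0)\le2+o(1)$.

In any tree $T$, let $n_1$ be the number of tips whose parent is $o$. Let $n_2$ be the number of tips whose path runs down their spoke and leaves the hub by another spoke. Summing the parent edges of all spoke vertices other than hubs gives $C_T(A_1)\ge n+n_1\varphi/2$. Every tip is at distance $\Lambda+1$ from the sink, so $C_T(A_k)\ge W(\Lambda+1)+2wn_2$. Hence
$$C_T(f_0)\ge2+\frac\varphi2\cdot\frac{n_1+n_2}n.$$
If $T$ is $(1+\varepsilon)$-optimal for $f_0$, then $n_1+n_2\le(0.4+o(1))n$. All other tips use the edge from their own hub to the sink.

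Put $M=\varphi^2W$. Traffic from another hub's spokes must pass through $o$, and the path from $o$ uses at most one hub-to-sink edge. So all these edges but one have load at most $(1+o(1))W/B<M$. It follows that $C_T(A_M)\ge W\Lambda/2$.

Routing everything through $o$ costs at most $W\varphi+M(\Lambda+1)+o(W)\le4W\varphi$ under $A_M$. The ratio is at least $1/(8\varphi^2)$. ■

Let $\mu=\min_{x>1}(1+x)/\ln x=3.591\ldots$.

**Theorem 4.2** *For every $\rho<\mu$ there is an instance on which every random tree has $\mathbf E[C_T(f)]>\rho\,C^*(f)$ for some $f\in\mathcal F$. Hence none of **R1**, **R2** and **Det** admits a guarantee below $\mu$.*

**Proof:** Fix $q>1$ and $n$, and let $N\to\infty$. Partition $k=N^n$ sources into nested clusters, where a cluster of *rank* $i$ has $N^i$ sources, for $0\le i\le n$. Each cluster of rank $i\ge1$ has a hub, joined to each of its sources by an edge of length $\ell_i=q^i$. The hub of rank $n$ is the sink.

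Put $M_i=N^{i-1/2}$ for $1\le i\le n$. Send each source to its hub of rank $i$, and send each such hub's supply through one of its sources to the sink. By lemma 3.1,
$$C^*(A_{M_i})\le k(\ell_i+2\ell_n/\sqrt N).$$
Put $\omega_i=q^{-i}$ for $i<n$ and $\omega_n=q^{1-n}/(q-1)$, so that $\sum_{i>j}\omega_i=q^{-j}/(q-1)$ for $0\le j<n$. Then
$$\sum_i\omega_iC^*(A_{M_i})\le(1+o(1))\,k\Big(n-1+\frac q{q-1}\Big).\tag{6}$$

Let $T$ minimize $\sum_i\omega_iC_T(A_{M_i})$. Comparison with the star at the sink gives $C_T(A_{M_i})=O(k)$, with constants depending only on $q$ and $n$. So $T$ has $O(k/M_i)$ edges of load at least $M_i$.

Call a source *typical* if, for every $i$, no such edge has an endpoint in its cluster of rank $i-1$. Each edge has exactly one source as an endpoint. Hence only $\sum_iO(kN^{i-1}/M_i)=o(k)$ sources are not typical.

Follow the path of a typical source $v$. Let $j_1<\dots<j_p=n$ be the successive record ranks among the hubs it visits, and put $j_0=0$ and $\ell_0=0$. Let $D_i(v)$ be the total length of the edges on this path with load below $M_i$.

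Suppose $j_{t-1}<i\le j_t$. Until the path reaches its first hub of rank $j_t$, it visits only sources in the rank $i-1$ cluster of $v$. So all its edges up to that hub have load below $M_i$. They include two edges at each earlier record hub, which gives
$$D_i(v)\ge\sum_{u\le t}(\ell_{j_{u-1}}+\ell_{j_u}).$$
Using $1+x\ge\mu\ln x$, we obtain
$$\sum_i\omega_iD_i(v)\ge\frac{\sum_{u=1}^p(1+q^{j_u-j_{u-1}})-1}{q-1}\ge\frac{\mu n\ln q-1}{q-1}.$$

Now $C_T(A_{M_i})\ge\sum_vD_i(v)$. Divide by (6), and let $N\to\infty$, then $n\to\infty$, then $q\to1$. The resulting lower bound tends to $\mu$. So for suitable parameters, every tree $T'$ satisfies
$$\sum_i\omega_iC_{T'}(A_{M_i})>\rho\sum_i\omega_iC^*(A_{M_i}).$$
Taking expectations, one of the functions $A_{M_i}$ is as required. ■

## 5 Open Problems

1. The best exponent of $1/\varepsilon$ in theorem 3.7 lies between 2 and 7. What is it?
2. The best guarantee for **R1**, ignoring computation, lies between $\mu$ and 4. Is it $\mu$? Is the best guarantee for **R2** strictly larger?
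3. Lemma 3.9 uses optimal trees for atomic functions. How close to 4 can one come in polynomial time?
4. Can one tree be $O_\varepsilon(1)$-simultaneous and stay within $1+\varepsilon$ of a given tree $T_0$ for every $f$ at once?

## References

[1] M. Cwikel. K-divisibility of the K-functional and Calderón couples. *Arkiv för Matematik*, 22, 1984.

[2] J. Foos, S. Held, and Y. K. D. Spitzley. Tighter approximation for the uniform cost-distance Steiner tree problem. arXiv:2305.03381, 2023.

[3] M. Goemans and J. Kleinberg. An improved approximation ratio for the minimum latency problem. *Mathematical Programming*, 82, 1998.

[4] A. Goel and D. Estrin. Simultaneous optimization for concave costs: single sink aggregation or single source buy-at-bulk. *14th ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[5] A. Goel and I. Post. An oblivious O(1)-approximation for single source buy-at-bulk. *50th IEEE Symposium on Foundations of Computer Science*, 2009.

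[6] A. Goel and I. Post. One tree suffices: a simultaneous O(1)-approximation for single-sink buy-at-bulk. *Theory of Computing*, 8:351–368, 2012. arXiv:1004.2291.

[7] S. Guha, A. Meyerson, and K. Munagala. A constant factor approximation for the single sink edge installation problem. *33rd ACM Symposium on Theory of Computing*, 2001.

[8] A. Gupta, A. Kumar, and T. Roughgarden. Simpler and better approximation algorithms for network design. *35th ACM Symposium on Theory of Computing*, 2003. Journal version in [9].

[9] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden. Approximation via cost sharing: simpler and better approximation algorithms for network design. *Journal of the ACM*, 54(3), 2007.

[10] S. Khuller, B. Raghavachari, and N. Young. Balancing minimum spanning trees and shortest-path trees. *Algorithmica*, 14(4):305–321, 1995.

[11] C. Swamy and A. Kumar. Primal-dual algorithms for connected facility location problems. *Algorithmica*, 40(4), 2004.

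## A The functions $\Phi$ and $\Psi$

Put $R(v)=v/((v-1)(2v-1))$. This is decreasing for $v>1$, and $d\ln H(v)/d\ln v=-R(v)$.

The derivative of $\ln\Phi$ is $3/4$ for $\theta<0$ and $\frac98R(\Psi)$ for $0<\theta<\theta_+$. The latter increases from $\frac98R(2)=3/4$. The derivative of $\ln\Psi$ is $-\frac34R(\Phi)$ for $\theta_-<\theta<0$. This increases to $-\frac34R(3/2)=-9/8$, which is its value for $\theta>0$. Both functions are therefore log-convex where finite.

On $(\theta_-,\theta_+)$ write $\Phi=1+X/2$ and $\Psi=1+1/X$, so that $X=1$ at $\theta=0$. Then
$$d\theta=\frac43\cdot\frac{dX}{2+X}\quad(X\le1),\qquad d\theta=\frac89\cdot\frac{dX}{X(1+X)}\quad(X\ge1).$$
Take $\theta^*=\frac89\ln\frac{80}{41}=0.5941\ldots$, which corresponds to $X=40$. The point $\theta^*-1$ corresponds to $X_1=3e^{3(\theta^*-1)/4}-2>0.212$. Hence
$$\int_{-\infty}^{\theta^*}\Phi=2+\frac89\Big(\ln40-\frac12\ln\frac{41}2\Big)<3.937,$$
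$$\int_{\theta^*}^\infty\Psi+\int_{\theta^*-1}^\infty\Psi=\frac89\Big(\frac{41}{40}+2\Big)+\frac23\ln\frac3{X_1(2+X_1)}<3.927.$$
This proves (5).
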